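\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LR}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\title{The Sharp Threshold for Separating Two Clusters\\ by a Test of ``No Gap''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efimov, Adamyan and Spokoiny separate two clusters across a hole of constant volume and relative depth $\eps$ when $n\eps^2\ge C\log n$. Their lower bound only requires $n\eps^2\to\infty$. We remove the logarithm and find the exact threshold for thin flat holes. Suppose that an unknown log-concave density on $\R^p$ is lowered by the factor $1-\eps$ on an unknown slab of mass $\delta=o(\eps)$, and that a homogeneous sample may be split with probability at most $\alpha\to0$. Then the two clusters become recoverable at
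\[
n\delta\,\{\eps+(1-\eps)\log(1-\eps)\}\sim p\log(1/\delta)+\log(1/\alpha).
\]
The dimension may grow at any rate, and the lower bound holds for each log-concave density separately. The threshold is attained by a multiscale test of ``no gap'' whose only input is $\alpha$. The guarantee covers the whole output matrix of weights.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62H30. Secondary 62G10.

\section{Introduction}

Many nonparametric clustering methods place the border between clusters in a region of low density. The question is then how shallow and how thin this region may be. We first recall the main approaches.
\emph{Density-based} methods estimate the components of level sets \cite{CD,WLR}. They allow arbitrary shapes, but their guarantees depend on the mass of a ball that fits inside the hole.
\emph{Low-density hyperplanes} \cite{BD,PHT} use a flat hole along its whole extent.
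\emph{Projection tests} look for a departure from unimodality \cite{MB} or log-concavity \cite{DGWR} in one direction at a time.
\emph{Multiscale scans} attain exact detection constants for univariate problems \cite{DS,DW,RW} and for geometric objects in Gaussian noise \cite{ADH}.

\emph{Adaptive Weights Clustering} (AWC), due to Efimov, Adamyan and Spokoiny \cite{EAS}, encodes clusters by binary weights $w_{ij}$. These come from tests of ``no gap'' which compare the overlap of two balls with their union. The main theorem of \cite{EAS} (Theorem 3.3 there) treats a hole that fills at least a third of the support, and its proof considers three adjacent cylinders. A weight across the hole vanishes if $n\eps^2\ge C\log n$, while no method succeeds if $n\eps^2$ is bounded. The strongest later result known to us is by Besold and Spokoiny \cite{BS}, who allow general shapes and data near a manifold. For a bounded density on $\R^p$ and a hole of width $\tau$, their condition needs $n\eps^2\tau^p\gtrsim\log n$. Both papers leave a logarithm between the upper and lower bounds. Both analyse one weight at one step, and assume that no earlier step has found a gap.

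We keep the two goals of AWC: \emph{propagation} in a homogeneous sample and \emph{separation} across a hole. We change the test, and compare a slab with its two neighbors. Our contributions are as follows.
\begin{enumerate}
\item For a thin flat hole we find the separation threshold with its exact constant, jointly in the mass, the depth, the dimension and the level. For a fixed background and level, the requirement becomes $n\eps^2\tau\gtrsim\log(1/\tau)$.
\item In the three-cylinder model, $n\eps^2\to\infty$ suffices to recover all weights between points outside the hole. This matches the lower bound of \cite{EAS}.
\item Propagation holds at every sample size for all laws with unimodal projections. In \cite{EAS} it is stated for linear and for univariate concave densities.
\item A simpler variant removes $\log n$ from the separation condition for thick clusters of any shape and number.
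\end{enumerate}

Section~\ref{Sproc} defines the procedure and Section~\ref{Sprop} states its properties. These are proved in Section~\ref{Sproofs}, using three lemmas from the Appendix.

\section{Clustering by a test on slabs}\label{Sproc}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$ on $\R^p$ and empirical measure $P_n$. A procedure returns a binary matrix $W=(w_{ij})$, where $w_{ij}=1$ puts $X_i$ and $X_j$ in the same cluster. Fix a level $\alpha\in(0,1/2]$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\subsection{The test of ``no gap''}

A \emph{slab} is a set $S=\{x: s\le\langle u,x\rangle\le t\}$ with $|u|=1$ and width $t-s>0$. For $R>0$, its \emph{flanks} $S_-,S_+$ are the two adjacent parallel slabs of width $R(t-s)$. The hypothesis of no gap at $(S,R)$ is
\begin{equation}\label{nogap}
P(S)\ge R^{-1}\min\{P(S_-),P(S_+)\}.
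\end{equation}
It holds if $\langle u,X_1\rangle$ is unimodal, possibly with an atom at the mode. Indeed, if the mode is outside $(s,t)$, the density decreases along $S$ and one of the flanks. Otherwise the density on $(s,t)$ is at least the smaller of the two flank averages.

For $t\in[0,1]$ put
\[
\psi(t)=t+(1-t)\log(1-t)=\sum_{k\ge2}\frac{t^k}{k(k-1)} .
\]
The function $\psi(t)/t^2$ is continuous and increases from $1/2$ to $1$. Hence, for $s\in[0,1]$,
\begin{equation}\label{psi}
\frac{t^2}{2}\le\psi(t)\le t^2,\qquad \psi(st)\le s^2\psi(t),\qquad
\lim_{s\uparrow1}\inf_{0<t\le1}\frac{\psi(st)}{\psi(t)}=1 .
\end{equation}
We use the one-sided Poisson divergence: $\K(x,y)=y\psi(1-x/y)$ for $0\le x<y$, and $\K(x,y)=0$ for $x\ge y$. It decreases in $x$, increases in $y$, and is at most $y$. Define
\[
\Lambda(m)=p\log(e/m)+\log(1/\alpha),\qquad 0<m\le2 .
\]
A lower confidence bound for the mass of a slab is
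\[
L(S)=\Bigl(\theta-A_0\sqrt{\theta\Lambda(\theta)/n}\Bigr)_+,\qquad \theta=P_n(S),
\]
with $L(S)=0$ if $\theta=0$. It is nondecreasing in $\theta$. The reference mass and the test statistic of the pair $(S,R)$ are
\[
q=\min\{1,\ L(S_-)/R,\ L(S_+)/R\},\qquad T=n\K(P_n(S),q).
\]

\subsection{The procedure}

\paragraph{Critical values.} The threshold depends on the scale:
\[
\lambda(m)=\inf_{k\ge1}\{(1+1/k)\Lambda(m)+A_kp\}.
\]
Here $A_0,A_1,\dots\ge1$ are the absolute constants of Lemma~\ref{Ldev}. The function $\lambda$ is decreasing and $\Lambda\le\lambda\le C\Lambda$. Moreover, $\lambda(m)/\Lambda(m)\to1$ as $m\to0$, uniformly in $p$ and $\alpha$.

\paragraph{Scores.} A pair $(S,R)$ with $q>0$ has the score $D=\sqrt T-\sqrt{\lambda(q)}$, and it is \emph{significant} if $D>0$. Corrections of this type go back to \cite{DS}; the form for likelihood ratios follows \cite{RW}.

\paragraph{Weights.} If no pair is significant, set all $w_{ij}=1$. Otherwise select, in any measurable way, a significant pair whose score is within $1$ of the supremum. Cut $\R^p$ along the middle hyperplane of its slab, and set $w_{ij}=1$ exactly when $X_i$ and $X_j$ fall on the same side. The hyperplane itself is assigned to one of the sides.

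\section{Properties of the procedure}\label{Sprop}

\subsection{Propagation for unimodal projections}

\begin{theorem}\label{Tprop}
For all $n$, $p$ and $P$, with probability at least $1-\alpha$ every significant pair violates \eqref{nogap}. In particular, if all one-dimensional projections of $P$ are unimodal, then with this probability $w_{ij}=1$ for all $i,j$.
\end{theorem}

Projections of log-concave laws are log-concave \cite{Pr}. So the theorem covers Gaussian laws, concave densities on convex sets, and log-concave laws on an affine subspace of unknown dimension. The two-ball test does not cover all of these. Take the uniform law on a very thin triangle and two discs of radius $h$, centered at the apex and at distance $h/2$ along the axis. The overlap carries about $4/9$ of the mass of the union, which is below the ratio $0.52\ldots$ of their areas.

\subsection{Separation with a flat hole}

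Let $Q$ have a log-concave density on $\R^p$, and let $G$ be a slab with $Q(G)=\delta\in(0,1/2]$. The clusters are the two open half-spaces $V_1,V_2$ that form the complement of $G$. We call $G$ \emph{$b$-central} if $Q(V_1),Q(V_2)\ge b$. For a depth $\eps\in(0,1]$, the data have the law
\[
dP_G=\frac{1-\eps\one_G}{1-\eps\delta}\,dQ .
\]
For $X_i,X_j\notin G$, let $w^*_{ij}$ indicate that the two points lie in the same cluster. The error of $W$ is
\[
\err_G=n^{-2}\,\#\{(i,j): X_i,X_j\notin G,\ w_{ij}\ne w^*_{ij}\}.
\]
Limits are taken as $n\to\infty$, and all of $p,Q,G,\delta,\eps,\alpha$ may depend on $n$. We begin with the lower bound.

\begin{theorem}\label{Tlow}
There is an absolute constant $c_0>0$ with the following property. Let $\delta\to0$, $\alpha\to0$ and
\[
\limsup\frac{n\delta\psi(\eps)}{\Lambda(\delta)}<1 .
\]
Let $Q$ have any log-concave density. Consider any procedure, possibly depending on $Q,\delta,\eps$, which under $Q$ returns $w_{ij}\equiv1$ with probability at least $1-\alpha$. Then there are $\frac13$-central slabs $G$ of mass $\delta$ such that, under $P_G$, the probability of $\err_G\le c_0$ tends to zero.
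\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{Tup}
Let $P=P_G$, where $G$ is $b$-central for a fixed $b>0$. Assume one of the following:
\begin{itemize}
\item[(a)] $\delta=o(\eps)$ and $\liminf n\delta\psi(\eps)/\Lambda(\delta)>1$;
\item[(b)] for a fixed $R>0$ the flanks satisfy $Q(G_\pm)\ge R\delta$, and $n\delta\eps^2/\Lambda(\delta)\to\infty$.
\end{itemize}
Then, with probability at least $1-\alpha-o(1)$, the procedure of Section~\ref{Sproc} makes a cut, the part of $V_1\cup V_2$ on the wrong side of the cut has $P$-mass $o(\delta)$, and $\err_G=o(1)$. If $Q$ does not depend on $n$ and has bounded support, then $\err_G=0$ with this probability.
\end{theorem}

Thus, for $\delta=o(\eps)$ and $\alpha\to0$, the threshold is
\[
n\delta\psi(\eps)\sim p\log(1/\delta)+\log(1/\alpha).
\]
It is the same for all log-concave backgrounds, and knowledge of $Q,\delta,\eps$ does not lower it. For a shallow hole the left side is asymptotic to $n\delta\eps^2/2$. For an empty hole, with $p$ fixed and $\alpha\to0$ slowly, the critical mass is $p\log n/n$. The condition of \cite{BS} asks in this case for a width of order $(\log n/n)^{1/p}$.

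Case (b) with $R=1$ and $\delta=b=1/3$ gives the following statement.

\begin{corollary}\label{Ccyl}
Let $V=B\times[0,3]$ with a convex body $B\subset\R^{p-1}$. Let the density equal a constant on the two outer thirds of $V$ and $1-\eps$ times this constant on the middle third. Fix $\alpha$. If $n\eps^2/p\to\infty$, then $\err_G=o(1)$ with probability at least $1-\alpha-o(1)$. If $V$ is fixed and $n\eps^2\to\infty$, then $\err_G=0$ with this probability.
\end{corollary}

One may also let $\alpha\to0$ with $\log(1/\alpha)=o(n\eps^2)$. Together with Theorem 3.2 of \cite{EAS}, this shows that for fixed $V$ the condition $n\eps^2\to\infty$ is necessary and sufficient for consistent propagation and separation. The level $\alpha=2/n$ used in \cite{EAS} brings back the term $\log n$. The dimension does not appear in the upper bound of \cite{EAS}, whose assumptions place two sample points so that their balls locate the hole. We make no such assumption.

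\subsection{Clusters of arbitrary shape}

Flatness is used for the exact constant, but the logarithm can be removed without it. Consider the following variant. Set $w_{ij}=0$ if there are closed balls $B_-\ni X_i$, $B_+\ni X_j$ and $B$ of equal radii, with the center of $B$ on the segment between the other two centers, such that
\begin{equation}\label{balls}
P_n(B)<\theta-A\sqrt{\theta\Lambda(\theta)/n},\qquad \theta=\min\{P_n(B_-),P_n(B_+)\}.
\end{equation}
Otherwise set $w_{ij}=1$.

\begin{theorem}\label{Tball}
There are absolute constants $A,C$ such that the following holds with probability at least $1-\alpha$.
\begin{itemize}
\item[(i)] If $P$ is log-concave, then all $w_{ij}=1$.
\item[(ii)] Let $V_1,\dots,V_M$ be unions of closed balls of radius $\rho$, at mutual distances at least $2\rho$. Let $P$ have a density which is at least $f_1$ on these sets and at most $(1-\eps)f_1$ elsewhere. Let $m$ be $f_1$ times the volume of a ball of radius $\rho$. If $nm\eps^2\ge C\Lambda(m)$, then $w_{ij}=0$ whenever $X_i$ and $X_j$ lie in different sets $V_k$.
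\end{itemize}
\end{theorem}

For fixed geometry and level, the condition is $n\eps^2\ge C$. Unlike Theorem~\ref{Tup}, part (ii) says nothing about the weights inside a cluster.

\section{Proofs}\label{Sproofs}

We use a standard bound, which follows from \cite[Corollary 5.1]{CCK} and Bousquet's inequality \cite{Bo}. Suppose that a class of sets has VC dimension $O(p)$ and all its members have mass at most $m\le1$. Then for $z>0$, with probability at least $1-e^{-z}$,
\begin{equation}\label{VC}
n\sup_S|P_n(S)-P(S)|\le C(\sqrt{nmy}+y),\qquad y=p\log(e/m)+z .
\end{equation}
This applies to balls and to Boolean combinations of a bounded number of half-spaces. Take $m=2^{-j}$ and $z=\log(1/\alpha)+j+2$ for all $j\ge0$. Then, with probability at least $1-\alpha/2$,
\begin{equation}\label{VC2}
|P_n(S)-P(S)|\le C\Bigl(\sqrt{m\Lambda(m)/n}+\Lambda(m)/n\Bigr)
\quad\text{whenever } P(S)\le m\le1 .
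\end{equation}
Our first lemma gives the lower deviations on slabs with the sharp leading constant.

\begin{lemma}\label{Ldev}
The constants $A_0,A_1,\dots$ can be chosen so that, for all $n,p,P,\alpha$, with probability at least $1-\alpha$ every slab $S$ satisfies
\[
L(S)\le P(S)\qquad\text{and, if } P(S)>0,\qquad n\K(P_n(S),P(S))\le\lambda(2P(S)).
\]
\end{lemma}

\begin{proof}
Let $A_0=\max\{1,2C\}$ with $C$ from \eqref{VC2}. Suppose that $\theta=P_n(S)>P(S)$. If $\Lambda(\theta)>n\theta$, then $L(S)=0$. Otherwise \eqref{VC2} with $m=\theta$ gives $L(S)\le P(S)$.

For $j,k\ge1$, apply Lemma~\ref{Llayer} to the slabs with mass in $[m,2m]$, where $m=2^{-j}$. Take $z=\log(18j^2k^2/\alpha)$ and $\eta=1/(5k)$. The failure probabilities $3e^{-z}$ sum to less than $\alpha/2$. Bound $\log N$ by Lemma~\ref{Lpack}, and use $2\log j\le\eta\log(1/m)+C_k$. For each of these slabs we obtain
\[
n\K(P_n(S),P(S))\le(1+\eta)(1+2\eta)\{p\log(1/m)+\log(1/\alpha)\}+C_kp,
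\]
where $C_k$ depends only on $k$. Since $2P(S)\le4m$, the right side is at most $(1+1/k)\Lambda(2P(S))+A_kp$ for a suitable $A_k$.
\end{proof}

The second lemma bounds the statistic at the true hole. It holds for any law and any sample size.

\begin{lemma}\label{Lpower}
For $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $\delta,\eps\in(0,1]$, and let a pair $(G,R)$ satisfy $P(G)\le(1-\eps)\delta$ and $P(G_\pm)\ge R\delta$. If
\[
n\delta\eps^2\ge C_\eta\{z+(\Lambda(R\delta)+z)/R\},
\]
then with probability at least $1-3e^{-z}$ this pair has $q\ge\delta/2$ and $T\ge(1-\eta)n\delta\psi(\eps)$.
\end{lemma}

\begin{proof}
Fix $a\in(0,1/4)$ and let $C_\eta$ be a large multiple of $a^{-2}$. By Chernoff's bounds, with the stated probability,
\[
P_n(G)\le(1-\eps+a\eps)\delta,\qquad P_n(G_\pm)\ge\theta_0:=(1-a\eps/2)R\delta .
\]
Also $A_0\sqrt{\theta_0\Lambda(\theta_0)/n}\le a\eps R\delta/2$. Monotonicity of $L$ gives $q\ge(1-a\eps)\delta$, and so $T\ge(1-a)n\delta\psi((1-2a)\eps)$. By \eqref{psi}, this suffices when $a$ is small in terms of $\eta$.
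\end{proof}

\paragraph{Proof of Theorem~\ref{Tprop}.}
Work on the event of Lemma~\ref{Ldev}. If a pair with $q>0$ satisfies \eqref{nogap}, then $q\le P(S)$. Hence
$T\le n\K(P_n(S),P(S))\le\lambda(2P(S))\le\lambda(q)$, and the pair is not significant. \qed

\paragraph{Proof of Theorem~\ref{Tlow}.}
We use the truncated second moment method; see \cite{IS}. After an affine map, $Q$ is isotropic, that is, it has mean zero and identity covariance. Write $\Lambda=\Lambda(\delta)$ and fix $\eta\in(0,1/3)$ such that $n\delta\psi(\eps)\le(1-3\eta)\Lambda$ for large $n$.

\emph{Step 1: the alternatives.} Put $\sigma=\delta^{1-\eta}$. Take a maximal $\sigma$-separated set of points $v$ in the unit ball of $\R^{p-1}$ (a single point if $p=1$). By comparison of volumes, it has at least $\sigma^{-(p-1)}$ elements. For $\sigma\le1/4$, at most $(2\sigma)^{-(p-1)}$ of them lie within $1/8$ of a given one. The angle $\varphi$ between $(1,v)$ and $(1,v')$ satisfies $\sin\varphi\ge|v-v'|/2$.

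For each normal $(1,v)$, take $\lfloor1/(3\delta)\rfloor$ consecutive slabs of mass $\delta$ between the quantiles $1/3$ and $2/3$. For large $n$ this gives $N\ge\delta^{-(1-\eta)p}$ slabs, all $\frac13$-central. By Lemma~\ref{Lgeo}(i), any two of them satisfy $Q(G\cap G')\le C\delta^{1+\eta}$. Let $\LR_G$ be the likelihood ratio of the sample under $P_G$ against $Q$. For $G\ne G'$,
\begin{equation}\label{cross}
\E_Q\LR_G\LR_{G'}=\Bigl(\frac{1-2\eps\delta+\eps^2Q(G\cap G')}{(1-\eps\delta)^2}\Bigr)^n\le e^{\omega},
\qquad \omega=Cn\eps^2\delta^{1+\eta}.
\end{equation}
Here $\omega=o(n)$ and $\omega\le C\delta^\eta\Lambda=o(p+\log(1/\alpha))$.

\emph{Step 2: truncation.} Under $P_G$, the variable $\log\LR_G$ has mean at most $n\delta\psi(\eps)/(1-\eps\delta)$, because $-\log(1-x)\le x/(1-x)$. Its variance is at most $2n\delta(1-\eps)\log^2(1-\eps)\le2n\delta\eps^2\le4\Lambda$, and is zero if $\eps=1$. Since $\Lambda\to\infty$, with probability tending to one we have $\log\LR_G\le(1-2\eta)\Lambda$ and each side of $G$ holds at least $n/4$ points.

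Let $F_G$ be the event that these two properties hold and $\err_G\le c_0$. It suffices to show that the average $\bar\pi$ over $G$ of the probability of $F_G$ under $P_G$ tends to zero. If $c_0<1/8$, then $F_G$ excludes the output $w_{ij}\equiv1$. By the Cauchy--Schwarz inequality,
\[
\bar\pi^2\le\alpha N^{-2}\sum_{G,G'}\E_Q\bigl[\LR_G\LR_{G'}\one_{F_G\cap F_{G'}}\bigr].
\]

\emph{Step 3: the sum.} The terms with $G=G'$ contribute at most
$\alpha e^{(1-2\eta)\Lambda}/N\le(e\delta^\eta)^p\to0$.
The other terms with $|v-v'|\le1/8$ contribute at most $\alpha2^{1-p}e^\omega\to0$.

Now let $|v-v'|>1/8$. By Lemma~\ref{Lgeo}(i), one side of $G'$ meets both sides of $G$ in sets of $Q$-mass at least $c$. If each of these two sets holds at least $cn/2$ points, the true weights for $G$ and $G'$ differ on at least $c^2n^2/2$ pairs. For $c_0<c^2/4$ this excludes $F_G\cap F_{G'}$. The normalized measure $\LR_G\LR_{G'}\,dQ^{\otimes n}$ is the law of an i.i.d.\ sample in which both sets still have mass at least $c$. By Chernoff's bound and \eqref{cross}, each such term is at most $2e^{\omega-cn/8}\to0$. \qed

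\paragraph{Proof of Theorem~\ref{Tup}.}
The procedure and the claim are affine invariant, so let $Q$ be isotropic. Put
\[
Z=1-\eps\delta\ge\tfrac12,\qquad I=\frac{n\delta\psi(\eps)}{Z},\qquad r(S)=\frac{Q(S\cap G)}{\sqrt{\delta\,Q(S)}}\le1 .
\]
In both cases $I\to\infty$. We show that the selected slab $\hat S$ has $r(\hat S)\to1$. Denote its score and reference mass by $\hat D$ and $\hat q$.

\emph{Step 1: the true hole has a large score.} In case (a), take $R=\sqrt{\eps/\delta}$. Then $R\to\infty$ and $R\delta=o(\eps)$. Let $h$ and $F$ be the density and distribution function of the projection of $Q$ on the normal of $G$. The function $h\circ F^{-1}$ is positive and concave on $(0,1)$ \cite{Bob}. Extend the quantile interval of $G$ by $R\delta$ on each side. The result lies in $[b/2,1-b/2]$, so $h\circ F^{-1}$ varies on it by a factor $1+O(R\delta)$. A flank either has mass at least $R\delta$ or lies in this range. Hence $Q(G_\pm)\ge(1-\xi)R\delta$ with $0\le\xi=o(\eps)$. In case (b) the same holds with $\xi=0$.

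Apply Lemma~\ref{Lpower} with $(1-\xi)\delta/Z$ in place of $\delta$ and $\eps-\xi$ in place of $\eps$. In both cases its conditions hold for large $n$, for any fixed $\eta$ and $z$. So, with probability tending to one, a cut is made and
\begin{equation}\label{Dlow}
\hat D\ge(1-o(1))\sqrt I-\sqrt{\lambda(\delta/4)}\ge3\kappa\sqrt I
\end{equation}
for a fixed $\kappa>0$. The last step uses $\lambda(\delta/4)\sim\Lambda(\delta)$ in case (a) and $\lambda(\delta/4)=o(I)$ in case (b).

\emph{Step 2: the selected slab overlaps the hole.} We need the inequality
\begin{equation}\label{tri}
\sqrt{\K(x,z)}\le\sqrt{\K(x,y)}+\sqrt{\K(y,z)} .
\end{equation}
By monotonicity it suffices to check it for $x<y<z$. In that case
$\K(x,z)=\K(x,y)+\K(y,z)+(y-x)\log(z/y)$, while $\K(x,y)\ge(y-x)^2/(2y)$ and $\K(y,z)\ge\frac y2\log^2(z/y)$. This gives \eqref{tri}.

Work on the event of Lemma~\ref{Ldev}, and take any pair with $q>0$. Since $P\le Q/Z$ and $Q$ satisfies \eqref{nogap}, we have $q\le Q(S)/Z$. By \eqref{psi},
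\[
n\K(P(S),q)\le\frac{nQ(S)}{Z}\,\psi\Bigl(\eps\frac{Q(S\cap G)}{Q(S)}\Bigr)\le r(S)^2I .
\]
With $U(S)=n\K(P_n(S),P(S))$, inequality \eqref{tri} gives
\begin{equation}\label{Dup}
D\le r(S)\sqrt I+\sqrt{U(S)}-\sqrt{\lambda(q)} .
\end{equation}
If $P(S)\ge q/2$, then $U(S)\le\lambda(q)$ and so $D\le r(S)\sqrt I$. If $P(S)<q/2$, then $T\le nq\le8n\K(P(S),q)$ and so $D\le3r(S)\sqrt I$. By \eqref{Dlow}, the slab $\hat S$ belongs to the nonrandom family $\mathcal N=\{S:r(S)\ge\kappa\}$. Since $Q(S\cap G)\le\min\{\delta,Q(S)\}$, its members satisfy
\begin{equation}\label{near}
\kappa^2\delta\le Q(S\cap G)\le Q(S)\le\delta/\kappa^2 .
\end{equation}

\emph{Step 3: the noise on $\mathcal N$ is negligible.} We claim that $\sup_{\mathcal N}U/I\to0$ in probability on the event of Lemma~\ref{Ldev}. Fix $0<\zeta<\kappa^2/2$. If $S\in\mathcal N$ and $P(S)\le\zeta\delta$, then $\eps>1/2$, because $P(S)\ge(1-\eps)\kappa^2\delta$. Hence $U(S)\le n\zeta\delta\le8\zeta I$.

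Consider the slabs in $\mathcal N$ with $P(S)>\zeta\delta$. In case (b), they satisfy $U(S)\le\lambda(2\zeta\delta)=o(I)$. In case (a), their masses lie in a bounded number of intervals $[m,2m]$ with $m\ge\zeta\delta$. Apply Lemma~\ref{Llayer} to each of these families, with a fixed $\eta$ and $z=\sqrt I$. Since $P\le2Q$, Lemma~\ref{Lgeo}(ii) gives $\log N=O(p)$. This is $o(I)$ because $I\ge p\log(e/\delta)$. Also $y\le(1+o(1))I$. So all these slabs have $U(S)\le2\eta I$ with probability tending to one. As $\eta$ and $\zeta$ are arbitrary, the claim follows.

\emph{Step 4: conclusion.} Combining \eqref{Dlow}, \eqref{Dup} and Step 3, we get
\[
r(\hat S)\sqrt I\ge(1-o(1))\sqrt I-\sqrt{\lambda(\delta/4)}+\sqrt{\lambda(\hat q)}
\]
with probability at least $1-\alpha-o(1)$. In case (b), $\lambda(\delta/4)=o(I)$. In case (a), $\lambda(\delta/4)\le I$ for large $n$, and $\hat q\le2\delta/\kappa^2$ gives $\lambda(\hat q)\ge(1-o(1))\lambda(\delta/4)$. In both cases $r(\hat S)\to1$.

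By Lemma~\ref{Lgeo}(iii), the wrongly assigned part of $V_1\cup V_2$ lies in a set $E$ with $P(E)\le2Q(E)=o(\delta)$. This set is a Boolean combination of four half-spaces, and $n/p\to\infty$. So \eqref{VC} with $m=1$ gives $\err_G\le2P_n(E)=o(1)$ outside an event of vanishing probability. The distance from the origin to $E$ tends to infinity. If $Q$ is fixed with bounded support, then $E$ misses the support for large $n$, and $\err_G=0$. \qed

\paragraph{Proof of Theorem~\ref{Tball}.}
Put $d(m)=\sqrt{m\Lambda(m)/n}$ and note that $d(m)/m$ is decreasing. Work on the event \eqref{VC2} for balls. There is an absolute $C_1\ge1$ such that, for every $m$ with $d(m)\le m\le1$ and every ball $B$,
\[
|P_n(B)-P(B)|\le C_1d(m)\ \text{ if } P(B)\le m,\qquad
P_n(B)\ge m-C_1d(m)\ \text{ if } P(B)\ge m .
\]
Take $A=2C_1$.

(i) Inequality \eqref{balls} forces $d(\theta)<\theta$, and hence $P(B_\pm)\ge\theta-C_1d(\theta)$. By log-concavity, $P(B)\ge\min\{P(B_-),P(B_+)\}$. Thus $P_n(B)\ge\theta-2C_1d(\theta)$, which contradicts \eqref{balls}.

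(ii) Let $X_i\in V_k$ and $X_j\in V_l$ with $k\ne l$. Choose balls of radius $\rho$ with $X_i\in B_-\subset V_k$ and $X_j\in B_+\subset V_l$. The segment between their centers contains a point at distance exactly $\rho$ from $V_k$. Center $B$ there. Its interior misses every cluster, so $P(B)\le(1-\eps)m$, while $P(B_\pm)\ge m$. If $C$ is large, then $\theta\ge(1-\eps/4)m$ and $Ad(\theta)\le\eps\theta/4$. So the right side of \eqref{balls} is at least $(1-\eps/2)m$, whereas $P_n(B)\le(1-\eps)m+C_1d(m)<(1-\eps/2)m$. \qed

\section{Conclusion}

A thin flat hole in a log-concave density separates the sample once its information $n\delta\psi(\eps)$ exceeds the cost $p\log(1/\delta)$ of locating it plus the cost $\log(1/\alpha)$ of propagation. For a fixed hole, no factor $\log n$ is needed. These results concern the tests defined here, and we make no claim about the AWC recursion itself. Our search runs over $p+2$ real parameters, and we have neither an algorithm polynomial in $p$ nor numerical values for the constants $A_k$. The exact threshold for curved holes and for data near a curved manifold is left open.

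\appendix
\section{Technical proofs}

A family of sets is \emph{$t$-separated} under $P$ if $P(S\triangle S')>t$ for any two of its members. A slab has $p+1$ parameters, but the next lemma shows that slabs of small mass have packing exponent $p$ under every law.

\begin{lemma}\label{Lpack}
For $\eta,\gamma\in(0,1)$ there is $C=C(\eta,\gamma)$ such that, for all $p$, $P$ and $m\in(0,1]$, any $\gamma m$-separated family of $N$ slabs of mass at most $2m$ satisfies
\[
\log N\le(1+\eta)\,p\log(1/m)+Cp .
\]
\end{lemma}

\begin{proof}
We may assume $\log N\ge p+1$. Enlarge the slabs slightly so that their boundaries are null sets, and convolve $P$ with a narrow Gaussian. We may thus assume that $P$ has a density, at the cost of allowing masses up to $3m$.

As in \cite{Du}, draw $M=\lceil3\log N/(\gamma m)\rceil$ points from $P$. The probability that some two slabs contain the same points is at most $1/(2N)$. By Chernoff's bound, the probability that some slab contains more than $k=\lceil9mM\rceil$ points is at most $Ne^{-3mM}\le N^{-8}$. So there are $M$ points in general position on which the slabs have $N$ distinct traces, each of size at most $k$. We may assume that no point lies on a boundary.

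A trace is determined by the signs of $2M$ linear functions of $(u,s,t)\in\R^{p+2}$. Counting the cells of a central arrangement gives $N\le2(2eM/(p+1))^{p+1}$. So $x=\log N/(p+1)$ satisfies $x\le\log(Cx/m)$, and therefore
\[
\log N\le(1+\eta/3)(p+1)\log(1/m)+Cp .
\]
This proves the lemma for $p\ge3/\eta$.

For $p<3/\eta$, constants may depend on $p$. The last bound gives $k\le C\log(e/m)$ and $M\le Cm^{-1}\log(e/m)$. It therefore suffices to prove
\begin{equation}\label{count}
N\le Ck^{2p}M^p\log^pM .
\end{equation}
For $p=1$ we have $N\le Mk+1$. For $p\ge2$ we use a theorem of Aronov, Matou\v{s}ek and Sharir \cite{AMS}: in an arrangement of $M$ hyperplanes in $\R^p$, the squared numbers of faces of the cells sum to $O(M^p\log^{\lfloor p/2\rfloor-1}M)$.

Identify the affine functions on $\R^p$ with $\R^{p+1}$. Their signs at the $M$ points divide this space into pointed open cones. Call a ray of functions vanishing at $p$ of the points a \emph{vertex}. The closure of each cone contains a vertex, and each vertex lies in the closures of $2^p$ cones. Choose a linear form on $\R^{p+1}$ that vanishes on no vertex. Its level sets at $1$ and $-1$ carry two affine arrangements in $\R^p$. Each vertex appears in one of them, and each cone gives at most one cell in each. By the cited theorem, at most $CM^p\log^pM$ pairs of vertices lie in the closure of a common cone. The same bound holds for any subset of the points.

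A \emph{conflict} of two vertices is a point at which they have strictly opposite signs. Two vertices without conflicts lie in the closure of a common cone, as one sees by perturbing the sum of two representatives. The trace of a slab is the set where $\langle u,\cdot\rangle-s$ and $\langle u,\cdot\rangle-t$ differ in sign. It is determined by the cones of these two functions, and vertices of these cones have at most $k$ conflicts. Hence $N\le4^pN_k$, where $N_k$ counts the ordered pairs of vertices with at most $k$ conflicts.

Following Clarkson and Shor \cite{CS}, keep each point independently with probability $1/(k+1)$. A pair counted by $N_k$ keeps its at most $2p$ defining points and loses all its conflicts with probability at least $e^{-1}(k+1)^{-2p}$. Taking expectations gives $N_k\le C(k+1)^{2p}M^p\log^pM$, which proves \eqref{count}.
\end{proof}

The next lemma turns a packing bound into a deviation bound without losing the constant.

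\begin{lemma}\label{Llayer}
For $\eta\in(0,1)$ there is $\gamma=\gamma(\eta)\in(0,1)$ with the following property. Let $\mathcal A$ be a family of slabs with masses in $[m,2m]$, where $0<m\le1$, and let $N$ be the largest size of a $\gamma m$-separated subfamily. For $z>0$ put $y=p\log(e/(\gamma m))+z$. Then, with probability at least $1-3e^{-z}$,
\[
\sup_{S\in\mathcal A}n\K(P_n(S),P(S))\le\max\{(1+\eta)(\log N+z),\ \eta y\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ consist of all differences $S\setminus S'$ of two slabs with $P(S\setminus S')\le\gamma m$. Fix $a\in(0,1)$. We first show that, if $\gamma$ is small in terms of $a$, then with probability at least $1-2e^{-z}$
\begin{equation}\label{incr}
n\sup_{\mathcal D}|P_n-P|\le a(\sqrt{nmy}+y).
\end{equation}
If $nm\ge\gamma^{-1/2}y$, then \eqref{VC} bounds the left side by $C\gamma^{1/4}\sqrt{nmy}$, as required.

Otherwise $n\gamma m\le\sqrt\gamma\,y\le ay$, so it suffices to show that no member of $\mathcal D$ holds $ay$ or more sample points. We use a large auxiliary sample, as in \cite{KPW}. Extend the sample to $nJ$ points, where $J=\lceil\gamma^{-1/2}\rceil$. Then $nJ\gamma m\le2y$. By \eqref{VC}, with probability at least $1-e^{-z}$ each member of $\mathcal D$ holds at most $Cy$ of these points. By Sauer's lemma, the logarithm of the number of traces is at most $Cp\log(e+nJ/p)\le Cy$. Given the pooled points, the original sample is a uniformly random subset of size $n$. It contains $\lceil ay\rceil$ points of a given trace with probability at most $(C/(aJ))^{ay}$. For small $\gamma$, the union bound over the traces is at most $e^{-y}\le e^{-z}$. This proves \eqref{incr}.

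Take a maximal $\gamma m$-separated subfamily of $\mathcal A$. By Chernoff's bound, with probability at least $1-e^{-z}$ all its members satisfy $n\K(P_n(S'),P(S'))\le\log N+z$. Let $S\in\mathcal A$, and choose such an $S'$ with $P(S\triangle S')\le\gamma m$. Write $\mu=nP(S)$ and $nP_n(S)=(1-t)\mu$, and define $\mu',t'$ in the same way for $S'$.

Suppose that $t>0$ and $\mu\psi(t)>\eta y$. Then $y<\mu t^2/\eta$, so $\sqrt{nmy}+y\le2\mu t/\eta$. Applying \eqref{incr} to $S\setminus S'$ and $S'\setminus S$ gives $\mu't'\ge(1-4a/\eta)\mu t$. Also $|\mu'-\mu|\le\gamma\mu$. Choose $a$ and then $\gamma$ small in terms of $\eta$. By \eqref{psi},
$\mu\psi(t)\le(1+\eta)\mu'\psi(t')\le(1+\eta)(\log N+z)$.
\end{proof}

The last lemma describes slabs under a log-concave law. Two slabs involve only two coordinates, which is why the constants do not depend on $p$.

\begin{lemma}\label{Lgeo}
Let $Q$ be isotropic and log-concave. Let $G=\{|\ell|\le1\}$, with $\ell$ affine, be a $b$-central slab of mass $\delta$ with sides $V_1,V_2$. Fix $\kappa\in(0,1]$. With constants depending only on $b$ and $\kappa$, the following holds.
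\begin{itemize}
\item[(i)] Let $G'$ be a $b$-central slab of mass $\delta$ at angle $\varphi$ to $G$. Then $Q(G\cap G')\le C\delta^2/\sin\varphi$. If $\sin\varphi\ge1/16$ and $\delta\le c$, then one side $V'$ of $G'$ satisfies $Q(V'\cap V_k)\ge c$ for $k=1,2$.
\item[(ii)] If $\delta\le c$ and $\gamma\in(0,1]$, then any subfamily of $\{S:r(S)\ge\kappa\}$ that is $\gamma\delta$-separated under $Q$ has at most $(C/\gamma)^{p+2}$ members.
\item[(iii)] Suppose that $r(S)\to1$ along a sequence of such $Q$, $G$ and slabs $S=\{|\ell'|\le1\}$. For a suitable sign of $\ell'$, the set $E=\{|\ell|>1,\ \ell\ell'\le0\}$ has $Q(E)=o(\delta)$, and its distance from the origin tends to infinity.
\end{itemize}
\end{lemma}

\begin{proof}
Project on a plane containing the normals of the two slabs in question. If $p=1$, first add an independent standard normal coordinate. The projected density $g$ is isotropic and log-concave, so by \cite[Theorem 5(a)]{KS}
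\begin{equation}\label{env}
g(x)\le Ce^{-c|x|}.
\end{equation}
In particular, each one-dimensional marginal density $h$ is at most $C$. By Chebyshev's inequality $\sup h\ge c$, and concavity of $h\circ F^{-1}$ then gives $h\ge c\min\{F,1-F\}$. Hence the width $\tau$ of $G$ satisfies $c\delta\le\tau\le C\delta$.

For a constant $g_0>0$, the set $H=\{g\ge g_0\}$ is convex and lies in a disc of constant radius about the origin. Outside $H$ we have $g(x)\le C\sqrt{g_0}\,e^{-c|x|/2}$. So we can fix $g_0$ such that $Q(H^c)\le b/2$ and $Q(G\setminus H)\le\kappa^2\delta/2$. On $H$, mass and area are comparable. The convex set $H\cap V_k$ has area at least $c$ and perimeter at most $C$. It therefore contains a disc of constant radius $c_1$, with center $x_k$. Let $e$ be a unit vector along $G$.

(i) The intersection of the two strips has area at most $C\delta^2/\sin\varphi$, which gives the first claim. By convexity, $H$ contains a disc of radius $c_1$ centered at a point $x_0$ of the midline of $G$. If $\sin\varphi\ge1/16$, one of the points $x_0\pm c_1e/2$ is at distance at least $c_1/32$ from the midline of $G'$. For small $\delta$, the disc of radius $c_1/64$ about this point lies in $H$ and on one side of $G'$. It meets both $V_1$ and $V_2$ in area at least $c$.

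(ii) Let $r(S)\ge\kappa$. By \eqref{near}, the set $S\cap G\cap H$ has area at least $c\tau$. So it contains points $y_1,y_2$ with $\langle e,y_1-y_2\rangle\ge c$. The line through them makes an angle $O(\delta)$ with $G$. For small $\delta$, the points $x_1,x_2$ lie on opposite sides of this line, at distance at least $c_1/2$. Hence the convex hull of the four points, which lies in $H$, contains a disc of radius $c$ about $y_0=(y_1+y_2)/2\in S\cap G$.

If $\tau'$ is the width of $S$, it follows that $c\min\{\tau',1\}\le Q(S)\le\delta/\kappa^2$, so $\tau'\le C\delta$. The angle $\varphi$ between $S$ and $G$ satisfies $\kappa^2\delta\le C\tau\tau'/\sin\varphi$, so $\sin\varphi\le C\delta$. Both slabs contain $y_0$, and $|y_0|\le C$. Therefore, for a suitable orientation, the parameters $(u,s,t)\in\R^{p+2}$ of $S$ are within $C\delta$ of those of $G$.

By \eqref{env}, shifting a half-space by $\xi$, or rotating it about the origin by an angle $\xi$, changes it by a set of mass at most $C\xi$. So the parameters of a $\gamma\delta$-separated family are at mutual distances at least $c\gamma\delta$. A comparison of volumes gives the claim.

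(iii) Inequality \eqref{near} with $r(S)$ in place of $\kappa$ gives $Q(S\triangle G)=o(\delta)$. So $(S\triangle G)\cap H$ has area $o(\tau)$. Consider the parallel segments $[x_1+te,\,x_2+te]$ with $|t|\le c_1/2$. They lie in $H$, and their angle with $e$ is bounded away from $0$ and $\pi$. Each crosses $G$ in length at least $\tau$ and extends beyond it by at least $c_1$ at both ends.

By Fubini's theorem there are $t_1\le-c_1/4$ and $t_2\ge c_1/4$ whose segments meet $S\triangle G$ in length $o(\tau)$. On each of these two segments, $S$ cuts out an interval at whose endpoints $\ell=\pm1+o(1)$. Thus $\ell'=\pm\{(1+o(1))\ell+o(1)\}$ along each of them. The two signs agree because the segments are parallel, and we take the sign to be $+$. In the affine coordinates $(\ell,t)$ of the plane, this means
\[
\ell'=(1+o(1))\,\ell+o(1)\,t+o(1).
\]
Since $|t|\le C(1+|x|)$, there is $\xi\to0$ such that $1<|\ell(x)|\le\xi(1+|x|)$ on $E$. Hence $|x|\ge1/\xi-1$ on $E$. The part of $E$ with $j-1\le|x|\le j$ has area at most $C\xi\tau j^2$. Summing over $j\ge1$ with \eqref{env} gives $Q(E)\le C\xi\tau=o(\delta)$.
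\end{proof}

\end{document}
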